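# Minimax Rates for Domain Generalization by Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization, labeled samples of size $n$ from $N$ source distributions are used to predict on a new distribution whose labels are never seen. We study the model of Holzleitner, Pereverzyev and Zellinger, in which the regression function of a domain depends linearly on the kernel mean embedding of its inputs. We drop their coercivity, independence and unbiasedness assumptions. For finite families of domain-specific kernels, we determine the minimax excess idealized risk, up to constants, for all $N$ and $n$. Learning is impossible for $n\le2$, and the rate is $N^{-1/3}$ for every fixed $n\ge3$. Beyond a sharp threshold for $n$, the rate is $N^{-1/(1+q)}$ with an explicit $q\le1/4$. For $n\ge N$, we attain the latter rate for arbitrary families of given kernels.

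## 1 Introduction

A learner in domain generalization (Blanchard et al., 2011, 2021; Muandet et al., 2013) receives $n$ labeled examples from each of $N$ distributions, which are themselves drawn from an *environment* $E$. It returns a model $g$ that turns the input distribution of a new domain into a predictor. The model is judged by its *idealized risk* $\mathcal E^\infty(g)$, the squared prediction error averaged over new domains.

We ask *how small the excess idealized risk can be made for given $N$ and $n$, and how many examples each domain has to contribute.*

Blanchard et al. (2021) proved consistency of marginal transfer learning. Holzleitner, Pereverzyev and Zellinger (2023), cited below as HPZ, modeled the map from input distributions to regression functions by a linear operator. They derived a rate in $N$ under strong assumptions on the errors caused by finite $n$. Liu and Zhou (2026) obtained upper bounds for transformer classes under a similar sampling scheme.

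More is known about two neighboring problems. For distribution regression with a scalar response, Szabó et al. (2016) and Bachoc et al. (2023) give sample sizes that suffice for the optimal rate in $N$. For function-on-function regression, Lian (2015) found the minimax rate with fully observed curves, and Yan and Yao (2026) found it with discretely observed curves. In the latter work, the observation points come from fixed design distributions, independently of the curves.

Our starting point is that this independence fails in domain generalization. The input distribution is both the regressor and the design on which the response is observed. The least squares problem therefore involves *third* moments of the random input density. This determines our algorithm, and it produces a term of order $(Nn^3)^{-1/3}$ in the minimax rate. To our knowledge, such a term has not appeared in either neighboring problem.

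Our contributions are the following:

- We give an algorithm and a finite sample bound for every $n\ge3$, without assumptions (B2)–(B4) of HPZ and with logarithmic dependence on the confidence level.
- We prove a matching lower bound for all $N$ and $n$. For finite kernel families, this gives the minimax rate and the sample size per domain that is necessary and sufficient for the best rate in $N$.
- We show that no algorithm is consistent with two examples per domain.
- For arbitrary families of given domain-specific kernels, we prove a polynomial rate for every $n\ge3$, which is optimal for $n\ge N$.

## 2 Background on Domain Generalization

### 2.1 Domain Generalization

The inputs lie in a compact set $\mathcal X\subset\mathbb R^d$ of Lebesgue measure one, and the outputs lie in $\mathcal Y\subset[-M,M]$. Distributions $P^{(1)},\dots,P^{(N)}$ on $\mathcal X\times\mathcal Y$ are drawn independently from $E$, and an i.i.d. sample of size $n$ is drawn from each. For $P\sim E$, we write $P_{\mathcal X}$ for the input marginal and $f_P$ for the regression function. A model $g$ maps marginals to real functions on $\mathcal X$. Its idealized risk and excess risk are

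$$\mathcal E^\infty(g)=\mathbb E\int\big(g(P_{\mathcal X})(x)-y\big)^2\,dP(x,y),\qquad \mathcal R(g)=\mathcal E^\infty(g)-\inf_{g'}\mathcal E^\infty(g').$$

### 2.2 The Functional Regression Approach

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and let $m_{P_{\mathcal X}}=\int k(\cdot,x)\,dP_{\mathcal X}(x)$. The Ansatz of HPZ, with zero intercept, is

$$f_P(t)=\int_{\mathcal X}\beta(t,x)\,m_{P_{\mathcal X}}(x)\,dx+\varepsilon(t),\tag{1}$$

where $\varepsilon$ is centered and independent of $P_{\mathcal X}$. Their algorithm estimates each $f_{P^{(i)}}$ by ridge regression with its own kernel from a family $\mathcal K$. It then regresses these estimates on the empirical embeddings. Building on Tong et al. (2022), their main theorem states that, with probability $1-\delta$,

$$\mathcal R(g)\le C\,\frac{\log(4/\delta)}{\delta^2}\,N^{-\frac1{1+c_6}},\tag{2}$$

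where $c_6\in(0,1]$ is an effective dimension exponent. It uses the conditions (A1)–(A6) and (B1), recalled in Subsection 5.2, and three further ones:

- (B2) The covariance operator of the empirical embeddings is coercive.
- (B3) The errors in the estimated regression functions and in the mapped embeddings are independent of the empirical embedding.
- (B4) These errors have mean zero.

## 3 Problem

The first difficulty lies in these three conditions. The operator in (B2) has a bounded integral kernel, so it is compact on the infinite-dimensional space $L^2(\mathcal X)$ and cannot be coercive. Conditions (B3) and (B4) exclude the bias of ridge regression and the bias caused by noisy regressors. This is why (2) does not require $n$ to grow.

The second difficulty is that (2) comes without a lower bound. It is unclear whether its exponent is optimal, and for which $n$ such a rate can hold without (B2)–(B4). We address both difficulties by computing the minimax rate under the remaining assumptions.

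## 4 Summary of Results

### 4.1 Linear Operator Ansatz

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2=L^2(\mathcal X)$, and let $G_k$ be the integral operator of $k$ on $L^2$. We put

$$\Phi(x)=G_k^{1/2}k(\cdot,x),\qquad \phi_P=\int\Phi\,dP_{\mathcal X}=G_k^{1/2}m_{P_{\mathcal X}}.$$

We view $h\in L^2(\mathcal X^2)$ as a map $t\mapsto h(t)\in L^2$ and associate with it the model $g_h(P_{\mathcal X})(t)=\langle h(t),\phi_P\rangle$. If $\beta(t,\cdot)=G_k^{1/2}f_0(t)$, then (1) reads $f_P=g_{f_0}(P_{\mathcal X})+\varepsilon$.

Our upper bounds only need $\mathbb E[\varepsilon\mid P_{\mathcal X}]=0$. In that case $g_{f_0}(P_{\mathcal X})=\mathbb E[f_P\mid P_{\mathcal X}]$. Hence $g_{f_0}$ is bounded by $M$, it minimizes $\mathcal E^\infty$, and

$$\mathcal R(g)=\mathbb E\,\|g(P_{\mathcal X})-g_{f_0}(P_{\mathcal X})\|^2_{L^2(P_{\mathcal X})}.\tag{3}$$

If $P_{\mathcal X}$ has density $p$, the Hessian of $h\mapsto\mathcal R(g_h)$ is given by the operators $2\,\mathbb E[p(t)\,\phi_P\otimes\phi_P]$, which are cubic in $p$. We therefore split every sample into three blocks.

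### 4.2 New Algorithm

The parameters are $\lambda>0$ and $\delta\in(0,1)$. Let

$$B=\lceil8\log(4/\delta)\rceil,\qquad N_0=\lfloor N/(3B)\rfloor,\qquad n_0=\lfloor n/3\rfloor,$$

and let $\rho$ be the density bound in (B1) below. If $\lambda>1$, we return the zero model. Otherwise, we form three disjoint groups of $BN_0$ domains. From each sample we take three disjoint blocks of size $n_0$. We write $(x_j,y_j)_{j\le n_0}$ for the first block, and $\phi',\phi''$ for the averages of $\Phi$ over the inputs of the other two.

1. *Response space.* Choose a finite-dimensional space $V\subset L^2$ with a continuous orthonormal basis $e_1,\dots,e_L$, using at most the first group. Lemmas 2 and 3 specify the choice. Put $w(s,t)=\sum_le_l(s)e_l(t)$.

2. *Preconditioner.* Let $\widehat T$ be the average of $\frac12(\phi'\otimes\phi''+\phi''\otimes\phi')$ over the second group. Put $H=\widehat T+\lambda I$ and $H_i=iH+N_0\lambda I$. Return the zero model unless $H\succeq\frac\lambda2I$.

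3. *Iteration.* Split the third group into $B$ batches of $N_0$ domains. For one domain and $h\in V\otimes L^2$, define
$$D(h)=\Psi(h)\otimes\phi'',\qquad \Psi(h)=\frac1{n_0}\sum_{j=1}^{n_0}\big(\langle h(x_j),\phi'\rangle-y_j\big)\,w(\cdot,x_j).$$
In each batch, start from $h_0=0$ and use the $i$-th domain to compute
$$h_i=h_{i-1}-3\rho\,H_i^{-1}D(h_{i-1}),\tag{4}$$
where $H_i^{-1}$ acts on the second tensor factor. The batch outputs $\bar h=N_0^{-1}\sum_{i=0}^{N_0-1}h_i$.

4. *Selection.* Use the norm $\|h\|_H^2=\int\langle h(t),Hh(t)\rangle\,dt$. Around each of the $B$ outputs, take the smallest closed ball that contains more than $B/2$ outputs. Let $\widehat h$ be the center of a ball of least radius, and return $\widehat g=g_{\widehat h}$.

**Remark 1.** Several ingredients are borrowed. Unbiased gradients from two independent noisy copies of a regressor were used by Cesa-Bianchi et al. (2010), and Yan and Yao (2026) likewise debias with pairs of distinct observations. The update (4) and its potential function follow the online Newton step of Hazan et al. (2007). The selection step goes back to Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016).

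### 4.3 Finite Sample Error Bounds

Let $c_3$ be the effective dimension exponent of the kernels, and put

$$q=\min\Big\{c_6,\frac{c_3}{3+c_3}\Big\}\le\frac14.$$

For finite $\mathcal K$ and $n\ge3$, the minimax excess risk has the order

$$r(N,n)=N^{-\frac1{1+q}}+(Nn)^{-\frac12}+(Nn)^{-\frac1{1+q+c_3}}+(Nn^2)^{-\frac1{2+c_3}}+(Nn^3)^{-\frac1{2+\alpha}}.\tag{5}$$

Under (A1)–(A6) and (B1) alone, $\alpha=1$. A value $\alpha\in[c_3,1)$ expresses optional information on eigenfunctions. Our algorithm achieves $\mathcal R(\widehat g)\le C\log(4/\delta)\,r(N,n)$ with probability $1-\delta$. Comparing the five terms gives

$$r(N,n)\asymp N^{-\frac1{1+q}}\quad\Longleftrightarrow\quad n\gtrsim N^{\frac{\max\{1-q,\;c_3\}}{1+q}}.\tag{6}$$

## 5 Finite Sample Error Bounds

We fix notation and assumptions, state four lemmas, and then give the theorems. The proofs are in Section 8.

### 5.1 Notation

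The symbol $\|\cdot\|$ denotes the norm of $L^2$ or of $L^2(\mathcal X^2)$. For a positive operator $K$ with eigenvalues $\sigma_j$, the effective dimension is $\gamma_K(\lambda)=\operatorname{Tr}(K(K+\lambda I)^{-1})$. It is monotone in $K$, and

$$\#\{j:\sigma_j>\lambda\}\le2\gamma_K(\lambda),\qquad \gamma_K(\lambda)\le\lambda^{-c}\sum_j\sigma_j^c\quad(0<c\le1).\tag{7}$$

For a kernel $k'$, let $G_{k'}$ and $G_{k',P}$ be its integral operators on $L^2$ and $L^2(P_{\mathcal X})$. Every $f\in\mathcal H_{k'}$ equals $G_{k'}^{1/2}f'$ in $L^2$ for some $f'$ with $\|f'\|\le\|f\|_{\mathcal H_{k'}}$. Consequently,

$$\langle f,u\rangle^2\le\|f\|^2_{\mathcal H_{k'}}\langle u,G_{k'}u\rangle\qquad(u\in L^2).\tag{8}$$

Let $(\nu_l,e_l)$ be the eigenpairs of $G_{k'}$ with $\nu_l>0$ and $e_l=\nu_l^{-1}G_{k'}e_l$ pointwise. The functions $\sqrt{\nu_l}e_l$ are orthonormal in $\mathcal H_{k'}$, so Bessel's inequality gives

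$$\sum_{\nu_l>\lambda}e_l(x)^2\le k'(x,x)/\lambda.\tag{9}$$

We put $T=\mathbb E[\phi_P\otimes\phi_P]$ and $T_k=\mathbb E[\phi_{\mathbf x}\otimes\phi_{\mathbf x}]$, where $\phi_{\mathbf x}$ is the average of $\Phi$ over $n$ inputs from $P\sim E$. The operator $T_k$ is the one used by HPZ. For a positive operator $K$ on $L^2$, we write

$$\|h\|_K^2=\int\langle h(t),Kh(t)\rangle\,dt,\qquad \langle h,u\rangle_S=\mathbb E\int g_h(P_{\mathcal X})\,g_u(P_{\mathcal X})\,dP_{\mathcal X}.$$

For a response space $V$ with orthogonal projection $\Pi$, acting on the first variable, let

$$L=\dim V,\qquad \Lambda=\sup_xw(x,x),\qquad a(V)=\|f_0-\Pi f_0\|_T^2=\mathbb E\|(I-\Pi)g_{f_0}(P_{\mathcal X})\|^2.$$

The letter $C$ denotes constants that depend only on $M$ and on the constants and exponents in the assumptions.

### 5.2 Assumptions

**Assumptions from Related Works.** The following conditions of HPZ are required for $E$-almost all $P$ and all $\lambda>0$.

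- (A1) Every $k'\in\mathcal K\cup\{k\}$ is continuous, with $k'(x,x)\le\kappa^2$.
- (A2) There is $k_P\in\mathcal K$ with $\|f_P\|_{\mathcal H_{k_P}}\le c_1$.
- (A3) Every $k'\in\mathcal K\cup\{k\}$ satisfies $\gamma_{G_{k',P}}(\lambda)\le c_2\lambda^{-c_3}$, where $0<c_3\le1$.
- (A4) The kernel $k$ is universal and $\int\|\beta(t,\cdot)\|^2_{\mathcal H_k}dt\le c_4$. We may thus take $\|f_0\|^2\le c_4$.
- (A5) We have $\gamma_{T_k}(\lambda)\le c_5\lambda^{-c_6}$, where $0<c_6\le1$.
- (A6) The intercept vanishes, as in (1).
- (B1) The marginal $P_{\mathcal X}$ has a density $p$ with $1/\rho\le p\le\rho$.

HPZ state (B1) equivalently as a comparison of norms. The densities are unknown and need not be smooth. By (3) and (B1),

$$\mathcal R(g_h)=\|h-f_0\|_S^2,\qquad \rho^{-1}\|h\|_T^2\le\|h\|_S^2\le\rho\|h\|_T^2.\tag{10}$$

**Our Assumptions.** Theorem 5 also uses the next two conditions. Theorem 7 does not.

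- (C1) A kernel $\ell$ satisfying the conditions in (A1) and (A3) is given, and $\ell-k'$ is positive semidefinite for all $k'\in\mathcal K$.
- (C2) The eigenpairs of $G_\ell$ satisfy $\sup_x\sum_{\nu_l>\lambda}e_l(x)^2\le c_\infty\lambda^{-\alpha}$ for some $\alpha\in[c_3,1]$.

**Remark 2.** For finite $\mathcal K$, both conditions hold automatically with $\alpha=1$. Effective dimensions are subadditive, so $\ell=\sum_{k'\in\mathcal K}k'$ satisfies (C1) once $\kappa^2$ and $c_2$ are multiplied by $|\mathcal K|$. Then (C2) follows from (9). The learner need not know which kernel belongs to which domain. If the eigenfunctions of $G_\ell$ are uniformly bounded, one can take $\alpha=c_3$. Condition (C2) is a version of the embedding property of Fischer and Steinwart (2020).

### 5.3 Preliminaries

All four lemmas assume (A1)–(A6) and (B1). The first shows that the structure of mean embeddings limits the effective dimension, whatever the value of $c_6$.

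**Lemma 1.** *We have $T\preceq T_k\preceq\rho G_k^3$ and $\frac1{\rho n}G_k^3\preceq T_k\preceq T+\frac\rho nG_k^3$. Moreover, $\gamma_T(\lambda)\le C\lambda^{-q}$ for all $\lambda>0$.*

The next two lemmas provide response spaces.

**Lemma 2.** *Assume (C1) and (C2). Let $V$ be spanned by the eigenfunctions of $G_\ell$ with eigenvalues above $\lambda$. Then $L\le C\lambda^{-c_3}$, $\Lambda\le C\lambda^{-\alpha}$ and $a(V)\le c_1^2\lambda$.*

**Lemma 3.** *Let $P\mapsto k_P$ be measurable, $\lambda\le1$ and $N_0\lambda\ge\lambda^{-q}$. Let $\bar k$ be the average of the kernels $k_{P^{(i)}}$ over the first group, and let $V$ be spanned by the eigenfunctions of $G_{\bar k}$ with eigenvalues above $\lambda^{1+q}$. Then $L\le\Lambda\le\kappa^2\lambda^{-1-q}$, and $a(V)\le C\lambda$ with probability at least $1-\delta/2$.*

The key lemma applies to any response space. In it, $\Gamma$ measures the complexity of the noisy regressor and $\Omega$ that of the sampled response.

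**Lemma 4.** *There are constants $C_0\ge1$ and $C$ such that the following holds. Let $n\ge3$, let $\lambda\le1$, fix $V$, and put*

$$\Gamma=\lambda^{-q}+\frac1{n\lambda},\qquad \Omega=1+\frac Ln+\frac\Lambda{n^2}.$$

*If*

$$N_0\lambda\ge C_0\big(\Gamma\Omega+\Lambda/n\big),\tag{11}$$

*then $\mathcal R(\widehat g)+\lambda\|\widehat h\|^2\le C(\lambda+a(V))$ with probability at least $1-\delta/2$.*

### 5.4 Convergence Rates Results

**Theorem 5 (upper bound).** *Assume (A1)–(A6), (B1), (C1) and (C2). There are constants $C_1,C,C'$ such that the following holds for all $N\ge1$, $n\ge3$ and $\delta\in(0,1)$. Run the algorithm with $\lambda=C_1r(N/B,n)$ and the space of Lemma 2. With probability at least $1-\delta$,*

$$\mathcal R(\widehat g)\le C\,r(N/B,n)\le C'\log(4/\delta)\,r(N,n).$$

**Theorem 6 (lower bound).** *Let $0<c_3\le\alpha\le1$, $0<c_6\le1$, $\mathcal X=[0,1]$ and $\mathcal Y=\{-1,1\}$. There are values of the remaining constants in Subsection 5.2 and a number $c>0$, depending only on these exponents, with the following property.*

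*For all $N,n\ge1$ there are kernels $k,\ell$ such that, for every algorithm, some environment satisfies (1) with independent noise, (A1)–(A6), (B1), (C1) and (C2) with $\mathcal K=\{\ell\}$, and the output $g$ of the algorithm obeys*

$$\mathbb P\big(\mathcal R(g)\ge c\,r(N,n)\big)\ge\tfrac18.$$

*For $n\le2$, the same holds with $c$ in place of $c\,r(N,n)$.*

The algorithm in Theorem 6 may know both kernels. The kernels may depend on $N$ and $n$, while the constants do not. Thus (5) is optimal over the class described by the assumptions, although particular kernels can allow faster rates.

**Theorem 7 (arbitrary kernel families).** *Assume (A1)–(A6) and (B1). Suppose that $P\mapsto k_P$ is measurable and that, as in the algorithm of HPZ, the kernel of each source domain is given. Put*

$$\tilde r(N,n)=N^{-\frac1{1+q}}+(Nn)^{-\frac1{2+2q}}+(Nn^2)^{-\frac1{3+q}}.$$

*For $n\ge3$ and a suitable constant $C_1$, run the algorithm with $\lambda=C_1\tilde r(N/B,n)$ and the space of Lemma 3. With probability at least $1-\delta$,*

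$$\mathcal R(\widehat g)\le C\log(4/\delta)\,\tilde r(N,n).$$

*For $n\ge N$ we have $\tilde r(N,n)\le3N^{-1/(1+q)}$, which is optimal by Theorem 6.*

**Remark 3.** We compare these results with (2). In the regime (6), our exponent $1/(1+q)$ is at least $\max\{4/5,\,1/(1+c_6)\}$. If the eigenvalues of $G_k$ have the exact order $j^{-1/c_3}$, then $T_k\succeq G_k^3/(\rho n)$ forces $c_6\ge c_3/3>q$, so our exponent is strictly larger than that of (2). For bounded $n$, Theorem 6 shows that no algorithm satisfies (2) once (B2)–(B4) are dropped.

**Remark 4.** Suppose the target marginal is replaced by an independent unlabeled sample of size $n_T$. The feature error is then conditionally centered, so the risk increases by at most $\rho\kappa^6\|\widehat h\|^2/n_T$. By Lemma 4, this is at most $C/n_T$ on the events of Theorems 5 and 7.

## 6 Example

We illustrate (5) analytically. Take $c_3=1/2$, the exponent of a first-order Sobolev kernel on an interval. If $k$ is such a kernel, the smallest admissible exponent in (A5) is $c_6=1/6$, for which (2) has the order $N^{-6/7}$. Here $q=1/7$, and the minimax rates over the class with these exponents are as follows.

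| Sample size per domain | $\alpha=1$ | $\alpha=1/2$ |
|---|---|---|
| $n\le2$ | $1$ | $1$ |
| $3\le n\le N^{1/3}$ | $N^{-1/3}n^{-1}$ | $(Nn^2)^{-2/5}$ |
| $N^{1/3}\le n\le N^{3/4}$ | $(Nn)^{-1/2}$ | $(Nn)^{-1/2}$ |
| $n\ge N^{3/4}$ | $N^{-7/8}$ | $N^{-7/8}$ |

For a fixed total number $Nn$ of examples, the optimal allocations are those with $N^{1/3}\lesssim n\lesssim N^{3/4}$. The third term of (5) is absent from the table because it matters only when $q+c_3>1$.

## 7 Conclusion and Future Work

We have determined the minimax excess idealized risk of the linear operator model for finite kernel families, and more generally for families with a common dominating kernel. Since the input distribution acts as both regressor and design, three examples per domain are needed and the rate contains a third-order term.

For arbitrary kernel families and $n<N$, Theorems 6 and 7 leave a gap. Our choice of $\lambda$ also uses the constants in the assumptions. Closing the gap, choosing $\lambda$ from data and exploiting smoother slopes remain open.

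## 8 Proofs

We use the inequality of Pinelis (1994) in the form of Smale and Zhou (2007, Lemma 2). Let $\xi$ take values in a separable Hilbert space, with $\|\xi\|\le A$. With probability at least $1-\delta'$, the average of $m$ independent copies lies within

$$\frac{2A\log(2/\delta')}m+\sqrt{\frac{2\,\mathbb E\|\xi\|^2\log(2/\delta')}m}$$

of $\mathbb E\xi$. For $m=BN_0$ and $\delta'=\delta/4$, this deviation is at most

$$2A/N_0+\sqrt{2\,\mathbb E\|\xi\|^2/N_0}.\tag{12}$$

By (A1), $\|\Phi(x)\|\le\kappa^3$. Given $P$, the three blocks are independent, and $\phi',\phi''$ have mean $\phi_P$. Since $n_0\ge n/5$ for $n\ge3$,

$$\mathbb E\big[\|\phi'-\phi_P\|^2\mid P\big]\le5\kappa^6/n,\tag{13}$$

and likewise for $\phi''$.

### Proof of Lemma 1

Let $T'=\mathbb E\int\Phi\otimes\Phi\,dP_{\mathcal X}$. Then $T_k=(1-\frac1n)T+\frac1nT'$, and $T\preceq T'$ by Jensen's inequality. Since $\int\Phi(x)\otimes\Phi(x)\,dx=G_k^3$, condition (B1) gives $\rho^{-1}G_k^3\preceq T'\preceq\rho G_k^3$. The operator inequalities follow. In particular, $\gamma_T(\lambda)\le c_5\lambda^{-c_6}$.

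The nonzero eigenvalues of $G_{k',P}$ are those of $\int k'(\cdot,x)\otimes k'(\cdot,x)\,p(x)\,dx$ on $\mathcal H_{k'}$. By the min-max principle, they agree with those of $G_{k'}$ up to a factor $\rho$. Hence (A3) and (7) imply that

$$G_{k'}\text{ has at most }Cs^{-c_3}\text{ eigenvalues above }s.\tag{14}$$

Let $Q$ be the spectral projection of $G_k$ for the eigenvalues above $s$. Because $\phi_P=G_k^{3/2}p$ and $\|p\|^2\le\rho$,

$$\operatorname{Tr}((I-Q)T)=\mathbb E\|(I-Q)\phi_P\|^2\le\rho s^3.$$

The operator $T(T+\lambda I)^{-1}$ is bounded above by both $I$ and $T/\lambda$. Splitting its trace along $Q$ gives $\gamma_T(\lambda)\le Cs^{-c_3}+\rho s^3/\lambda$. The choice $s=\lambda^{1/(3+c_3)}$ yields $\gamma_T(\lambda)\le C\lambda^{-c_3/(3+c_3)}$. One of our two bounds has exponent $q$. ∎

### Proof of Lemma 2

The bounds on $L$ and $\Lambda$ are (14) for $\ell$ and (C2). For a unit vector $u\perp V$, (8) and (C1) give $\langle f_P,u\rangle^2\le c_1^2\langle u,G_\ell u\rangle\le c_1^2\lambda$. Thus $\|(I-\Pi)f_P\|^2\le c_1^2\lambda$. Jensen's inequality for $g_{f_0}(P_{\mathcal X})=\mathbb E[f_P\mid P_{\mathcal X}]$ gives the bound on $a(V)$. ∎

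### Proof of Lemma 3

We have $L=\int w(x,x)\,dx\le\Lambda\le\kappa^2\lambda^{-1-q}$ by (9).

Let $(\sigma_j,v_j)$ be the eigenpairs of $T$ with $\sigma_j>0$, in decreasing order. The number $J$ of eigenvalues above $\lambda$ is at most $C\lambda^{-q}$. Put

$$\xi_j(P)=\sigma_j^{-1/2}\langle\phi_P,v_j\rangle,\qquad b_j=\mathbb E[\xi_j(P)f_P]=\sqrt{\sigma_j}\,\langle f_0(\cdot),v_j\rangle.$$

Then

$$a(V)=\sum_j\|(I-\Pi)b_j\|^2\le c_4\lambda+\sum_{j\le J}\|(I-\Pi)b_j\|^2.\tag{15}$$

Write $\widehat{\mathbb E}$ for the average over the first group, and let $\widehat b_j=\widehat{\mathbb E}[\xi_jf_P]$. The variable $\sum_{j\le J}\xi_j^2$ has mean $J$ and is bounded by $\kappa^6/\lambda$. We apply (12) to this variable and to $(\xi_jf_P)_{j\le J}$. Since $N_0\lambda\ge\lambda^{-q}\ge1$, with probability at least $1-\delta/2$,

$$\sum_{j\le J}\widehat{\mathbb E}\xi_j^2\le C\lambda^{-q},\qquad \sum_{j\le J}\|\widehat b_j-b_j\|^2\le C\Big(\frac1{\lambda N_0^2}+\frac J{N_0}\Big)\le C\lambda.$$

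For a unit vector $u\perp V$, the Cauchy–Schwarz inequality and (8) give

$$\langle\widehat b_j,u\rangle^2\le\widehat{\mathbb E}\xi_j^2\cdot c_1^2\langle u,G_{\bar k}u\rangle\le c_1^2\lambda^{1+q}\,\widehat{\mathbb E}\xi_j^2.$$

Therefore $\sum_{j\le J}\|(I-\Pi)\widehat b_j\|^2\le C\lambda$, and (15) yields $a(V)\le C\lambda$. ∎

### Proof of Lemma 4

In this proof, the constants $C$ do not depend on $C_0$. We abbreviate $a=a(V)$.

**Step 1: The preconditioner.** Let $T_\lambda=T+\lambda I$ and $\xi=T_\lambda^{-1/2}\phi'\otimes T_\lambda^{-1/2}\phi''$. Its mean is $T_\lambda^{-1/2}TT_\lambda^{-1/2}$, and its Hilbert–Schmidt norm is at most $\kappa^6/\lambda$. By (13) and Lemma 1,

$$\mathbb E\|\xi\|_{\rm HS}^2\le\frac{\kappa^6}\lambda\Big(\gamma_T(\lambda)+\frac{5\kappa^6}{n\lambda}\Big)\le\frac{C\Gamma}\lambda.$$

By (11), the deviation (12) is at most $C/\sqrt{C_0}$, which is at most $1/2$ for large $C_0$. Symmetrization does not increase it. Hence, with probability at least $1-\delta/4$,

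$$\tfrac12T_\lambda\preceq H\preceq\tfrac32T_\lambda.\tag{16}$$

From now on we condition on the second group and assume (16).

Put $t_i=\mathbb E\langle\phi'',H_i^{-1}\phi''\rangle$. We have $H_i\succeq N_0\lambda I$ and $H_i\succeq\frac12(iT+N_0\lambda I)$, so

$$t_i\le\frac2i\,\gamma_T\Big(\frac{N_0\lambda}i\Big)+\frac{5\kappa^6}{nN_0\lambda}\le C\Big(\frac{i^{q-1}}{(N_0\lambda)^q}+\frac1{nN_0\lambda}\Big).$$

Summation gives

$$\sum_{i=1}^{N_0}t_i\le C\Gamma.\tag{17}$$

**Step 2: The gradient estimate.** Fix $h,u\in V\otimes L^2$. Since $w$ reproduces $V$,

$$\langle D(h),u\rangle=\frac1{n_0}\sum_j\big(\langle h(x_j),\phi'\rangle-y_j\big)\langle u(x_j),\phi''\rangle.$$

Conditional independence of the blocks and $\mathbb E[\varepsilon\mid P_{\mathcal X}]=0$ imply

$$\mathbb E\langle D(h),u\rangle=\langle h-f_0,u\rangle_S.\tag{18}$$

Given $P$ and $\phi'$, the vector $\Psi(h)$ is an average of $n_0$ i.i.d. terms. Their mean is $\Pi[p\cdot(\langle h(\cdot),\phi'\rangle-f_P)]$, whose norm is at most $\rho(\kappa^3\|h\|+M)$. Their second moment is $\int w(x,x)(\langle h(x),\phi'\rangle-y)^2\,dP$. We split

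$$\langle h(x),\phi'\rangle-y=\langle h(x),\phi'-\phi_P\rangle+g_{h-f_0}(P_{\mathcal X})(x)+\big(g_{f_0}(P_{\mathcal X})(x)-y\big).$$

Square each term, integrate it against $w(x,x)\,dP$, and average over $\phi'$. The three results are at most

$$\frac{5\rho\kappa^6\Lambda\|h\|^2}n,\qquad \Lambda\|g_{h-f_0}(P_{\mathcal X})\|^2_{L^2(P_{\mathcal X})},\qquad 4M^2\rho L,$$

where we used (13) and $\int w(x,x)\,dx=L$. Consequently,

$$\mathbb E\big[\|\Psi(h)\|^2\mid P\big]\le C\Omega(1+\|h\|^2)+\frac{C\Lambda}n\|g_{h-f_0}(P_{\mathcal X})\|^2_{L^2(P_{\mathcal X})}.$$

Now $\|D(h)\|^2_{H_i^{-1}}=\|\Psi(h)\|^2\langle\phi'',H_i^{-1}\phi''\rangle$. The two factors are independent given $P$, and the second is at most $\kappa^6/(N_0\lambda)$. It follows that

$$\mathbb E\|D(h)\|^2_{H_i^{-1}}\le C\Omega t_i(1+\|h\|^2)+\frac{C\Lambda}{nN_0\lambda}\|h-f_0\|_S^2.\tag{19}$$

**Step 3: One batch.** Let $u_i=h_i-\Pi f_0$. From (4) and $H_i=H_{i-1}+H$,

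$$\|u_i\|^2_{H_i}=\|u_{i-1}\|^2_{H_{i-1}}+\|u_{i-1}\|_H^2-6\rho\langle D(h_{i-1}),u_{i-1}\rangle+9\rho^2\|D(h_{i-1})\|^2_{H_i^{-1}}.$$

Condition on the previous domains of the batch, and write $u=u_{i-1}$ and $h=h_{i-1}$. By (10) and (16),

$$\|u\|_H^2\le\tfrac32\rho\|u\|_S^2+\tfrac32\lambda\|u\|^2.$$

By (18) and $\|\Pi f_0-f_0\|_S^2\le\rho a$,

$$-6\rho\,\mathbb E\langle D(h),u\rangle\le-3\rho\|u\|_S^2+3\rho^2a.$$

By (19), (11) and $\|\Pi f_0\|^2\le c_4$, for large $C_0$,

$$9\rho^2\,\mathbb E\|D(h)\|^2_{H_i^{-1}}\le C\Omega t_i(1+\|u\|^2)+\tfrac12\|u\|_S^2+\rho a.$$

Since $\rho\ge1$, the coefficients of $\|u\|_S^2$ add up to at most $-1$. Also, $\|u\|^2\le\|u\|^2_{H_{i-1}}/(N_0\lambda)$. Hence the quantities

$$W_i=\mathbb E\|u_i\|^2_{H_i}+\sum_{j=0}^{i-1}\mathbb E\|u_j\|_S^2$$

satisfy

$$W_i\le(1+\eta_i)W_{i-1}+C(a+\Omega t_i),\qquad \eta_i=\frac3{2N_0}+\frac{C\Omega t_i}{N_0\lambda}.$$

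By (17) and (11), $\sum_i\eta_i\le2$ for large $C_0$. As $W_0\le c_4N_0\lambda$, we obtain for all $i\le N_0$ that

$$W_i\le e^2\big(c_4N_0\lambda+CN_0a+C\Gamma\Omega\big)\le CN_0(\lambda+a).$$

Convexity now gives

$$\mathbb E\|\bar h-\Pi f_0\|_H^2\le\frac3{2N_0}\Big(\rho W_{N_0}+\max_{i\le N_0}W_i\Big)\le C(\lambda+a).\tag{20}$$

**Step 4: Selection.** Let $\varrho^2$ be four times the right-hand side of (20). Call an output *good* if its $H$-distance to $\Pi f_0$ is at most $\varrho$. The outputs are independent, and by Markov's inequality each is good with probability at least $3/4$. By Hoeffding's inequality, more than $B/2$ are good with probability at least $1-e^{-B/8}\ge1-\delta/4$.

On this event, the selected ball has radius at most $2\varrho$ and contains a good output. Thus $\|\widehat h-\Pi f_0\|_H\le3\varrho$. By (16),

$$\|\widehat h-\Pi f_0\|_T^2+\lambda\|\widehat h-\Pi f_0\|^2\le C(\lambda+a),$$

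and (10) completes the proof. ∎

### Proof of Theorems 5 and 7

If $\lambda>1$, the zero model has excess risk at most $M^2\le M^2\lambda$. Let $\lambda\le1$ and $C_1\ge6$. Then $N/B\ge6$, so $N_0\ge N/(6B)$.

In Theorem 5, Lemma 2 gives $\Lambda/n\le C\Gamma$, and therefore

$$\frac{\Gamma\Omega+\Lambda/n}\lambda\le C\Big(\frac1{\lambda^{1+q}}+\frac1{n\lambda^2}+\frac1{n\lambda^{1+q+c_3}}+\frac1{n^2\lambda^{2+c_3}}+\frac1{n^3\lambda^{2+\alpha}}+\frac1{n^2\lambda^{1+q+\alpha}}\Big).$$

Because $q+\alpha/2\le1$, the sixth term is at most the geometric mean of the second and the fifth. By the choice of $\lambda$, each of the first five terms is at most $N/(BC_1)\le6N_0/C_1$. Thus (11) holds for large $C_1$, and Lemmas 2 and 4 give $\mathcal R(\widehat g)\le C\lambda$.

In Theorem 7, the bound $L\le\Lambda\le\kappa^2\lambda^{-1-q}$ gives

$$\frac{\Gamma\Omega+\Lambda/n}\lambda\le C\Big(\frac1{\lambda^{1+q}}+\frac1{n\lambda^{2+2q}}+\frac1{n^2\lambda^{3+q}}\Big).$$

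Again (11) holds for large $C_1$, and it implies $N_0\lambda\ge\lambda^{-q}$. We apply Lemma 3, and then Lemma 4 conditionally on the first group. This gives $\mathcal R(\widehat g)\le C\lambda$ with probability at least $1-\delta$.

Finally, replacing $N$ by $N/B$ multiplies $r$ and $\tilde r$ by at most $B\le9\log(4/\delta)$. ∎

### Proof of Theorem 6

We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2). Step 6 also matches moments of mixtures, a device familiar from Lepski et al. (1999).

Let $\mathrm{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This quantity is subadditive over products, does not increase under Markov kernels, and bounds the squared total variation distance. For densities, it is at most $\int(Q-Q')^2/(Q+Q')$.

We specify a domain by a pair $(p,f_P)$. Its density is $p(x)(1+yf_P(x))$ with respect to the uniform probability measure on $[0,1]\times\{-1,1\}$. All constructions have $1/2\le p\le2$ and $|f_P|\le1$. Constants $C$ now depend only on the exponents.

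**Step 1: Reductions.** Let $\theta\le1$ be the largest of the five terms in (5), so that $\theta\ge r(N,n)/5$. Put

$$F_1=\theta^{1+q},\quad F_2=n\theta^2,\quad F_3=n\theta^{1+q+c_3},\quad F_4=n^2\theta^{2+c_3},\quad F_5=n^3\theta^{2+\alpha}.$$

We speak of *Case $i$* if the $i$-th term is the largest. In Case $i$, we have $F_i=1/N\le F_j$ for all $j$. This has three consequences:

- In Cases 1 and 3, $n\ge\theta^{q-1}\ge\theta^{-q}$, by $F_1\le F_2$ and $F_3\le F_4$, respectively.
- In Case 4, $n\theta\le1$, by $F_4\le F_3$.
- In Case 5, $n\theta^\alpha\le1$, by $F_5\le F_4$.

Let $s=\tau\sqrt\theta$, where $\tau\le1/11$ is a small constant. We will construct environments $E_\omega$ indexed by $\omega\in\{-1,1\}^m$. Let $Q_\omega$ be the law of the labeled sample from one random domain. In Case $i$, we show that

$$\mathrm{Hel}^2(Q_\omega,Q_{\omega'})\le C\tau^2F_i\tag{21}$$

whenever $\omega,\omega'$ differ in one coordinate. For small $\tau$, this is at most $1/(4N)$. The laws of the complete data then have total variation distance at most $1/2$. For uniform $\omega$, every estimate of a coordinate is therefore wrong with probability at least $1/4$.

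In Cases 1–4, the law of $P_{\mathcal X}$ will not depend on $\omega$, and the optimal model will be $\sum_{j\le m}\omega_jg_j$. The $g_j$ will be orthogonal for the inner product $\mathbb E\langle g(P_{\mathcal X}),g'(P_{\mathcal X})\rangle$, with squared norms at least $s^2/(6m)$. Given an output $g$ of finite risk, estimate $\omega_j$ by the sign of its inner product with $g_j$. By (3), $\mathcal R(g)$ is at least $s^2/12$ times the fraction of wrong signs. This fraction has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Hence, for some $\omega$, we have $\mathcal R(g)\ge s^2/96$ with probability at least $1/8$.

In these four cases, it thus remains to construct the environments and to prove (21).

**Step 2: Kernels.** Let $\psi_0=1$ and $\psi_j(x)=\sqrt2\cos(\pi jx)$. For an integer $J\ge1$ and $0<\mu\le J^{-1/c_3}$, put

$$k=\sum_{j\ge0}\mu_j\,\psi_j\otimes\psi_j,\qquad \mu_j=\mu\min\{1,2^{J-j}\}.$$

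This kernel is continuous, and $k(x,x)\le2\mu(J+2)\le6$. It is universal because its RKHS contains all cosine polynomials. Since $\sum_j\mu_j^{c_3}\le C$, condition (A3) follows from (7) and the eigenvalue comparison in the proof of Lemma 1.

A *tent* on an interval is the function that equals one at the midpoint, is affine on each half, and vanishes at the endpoints and outside. Let $L=\lfloor\theta^{-c_3}\rfloor$, and let $\varphi_1,\dots,\varphi_L$ be the tents on $L$ equal subintervals of $[1/4,3/4]$. Let $b$ be $\theta^{-\alpha/2}$ times the tent on $\{|x-\frac12|\le\theta^\alpha/8\}$. Then $\|\varphi_l\|^2=1/(6L)$ and $\|b\|^2=1/12$. We use the response kernels

$$\ell_1=1,\qquad \ell_2=\theta L\sum_l\varphi_l\otimes\varphi_l,\qquad \ell_3=\theta\,b\otimes b.$$

They are continuous and bounded by one, and each has a single nonzero eigenvalue:

| Kernel | Eigenvalue | Multiplicity | $\sup_x\sum_le_l(x)^2$ |
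|---|---|---|---|
| $\ell_1$ | $1$ | $1$ | $1$ |
| $\ell_2$ | $\theta/6$ | $L$ | $6L$ |
| $\ell_3$ | $\theta/12$ | $1$ | $12\theta^{-\alpha}$ |

Thus they satisfy (A3) by (7), and (C2) with $c_\infty=12$. Their unit balls contain, respectively, the constants in $[-1,1]$, the functions $\sqrt\theta\sum_l\pm\varphi_l$, and $\sqrt\theta\,b$. This gives (A2) with $c_1=1$ in all constructions below.

**Step 3: Cases 1 and 3.** Let $J=\lfloor\theta^{-q}\rfloor\le n$ and $\mu=(J\theta)^{1/3}$. This is admissible, since $\mu^3\le J^{1-1/q}\le J^{-3/c_3}$. Draw $j$ uniformly from $\{1,\dots,J\}$ and put $p=1+\psi_j/3$. Then $\phi_P=\mu^{3/2}(\psi_0+\psi_j/3)$, so $T\preceq2\psi_0\otimes\psi_0+G_k^3/J$. By Lemma 1 and $n\ge J$,

$$T_k\preceq2\psi_0\otimes\psi_0+3G_k^3/J.$$

The right-hand side has one eigenvalue of at most $5$, and its other eigenvalues are $3\theta\min\{1,8^{J-j}\}$ for $j\ge1$. Since $J\theta^{c_6}\le1$, (7) gives (A5).

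For functions $b_j$ with $|b_j|\le s$, let $f_0(t)=3\mu^{-3/2}\sum_{j=1}^Jb_j(t)\psi_j$. Then $g_{f_0}$ maps the $j$-th marginal to $b_j$, and $\|f_0\|^2\le9$.

In Case 1, take $\ell=\ell_1$, $b_j=s\omega_j$ and $f_P=b_j+\epsilon$. Here $\epsilon$ is an independent random constant with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The square root of this density has a weak derivative of $L^2(\mathbb R)$-norm $\pi$. Therefore

$$\mathrm{Hel}^2\big(\text{law of }s+\epsilon,\ \text{law of }-s+\epsilon\big)\le4\pi^2s^2.\tag{22}$$

The sample is generated from $(j,f_P)$ by a fixed Markov kernel. Hence $\mathrm{Hel}^2(Q_\omega,Q_{\omega'})\le4\pi^2s^2/J\le C\tau^2F_1$.

In Case 3, take $\ell=\ell_2$ and $f_P=b_j=s\sum_l\omega_{jl}\varphi_l$. Flipping $\omega_{jl}$ affects only the $j$-th domain. There, the squared Hellinger distance for one observation is at most $\int p\,(2s\varphi_l)^2\le Cs^2/L$. Revealing $j$ gives $\mathrm{Hel}^2(Q_\omega,Q_{\omega'})\le Cns^2/(JL)\le C\tau^2F_3$.

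**Step 4: A weakly visible direction, and Case 2.** From now on, $J=\mu=1$. Then (A5) follows from $T_k\preceq2G_k^3$ and (7).

Let $v=1_{[0,1/4)}-1_{(3/4,1]}$. Let $\chi(x)$ equal $1$ for $|x-\frac12|\le\theta^\alpha/8$, equal $-1$ for $\theta^\alpha/8<|x-\frac12|\le\theta^\alpha/4$, and vanish elsewhere. We use the densities

$$p=1+s\xi v+\tfrac12\zeta\chi,\qquad \xi\in\{-1,0,1\},\quad \zeta\in\{0,1\}.\tag{23}$$

Since $\langle\psi_1,v\rangle=2/\pi$ and $\langle\psi_1,\chi\rangle=0$, the choice $f_0(t)=\frac\pi2u(t)\psi_1$ gives $g_{f_0}(P_{\mathcal X})=s\xi u$. Every $u$ used below satisfies $\|u\|^2\le121/12$, so (A4) holds with $c_4=25$.

In Case 2, let $\zeta=0$ and let $\xi$ be a uniform sign. Take $\ell=\ell_1$ and $f_P=s\omega\xi+\epsilon$, with $\omega=\pm1$ and $\epsilon$ as in (22).

Let $A_\pm$ be the law of the $n$ inputs given $\xi=\pm1$, and let $A'_\pm$ be the law of $\pm s+\epsilon$. Write $dA_\pm=(1\pm U)\,d\bar A$ and $dA'_\pm=(1\pm U')\,d\bar A'$, where the bars denote the averages of the two laws. The joint law of the inputs and the constant $f_P$ is then $(1+\omega UU')\,d\bar A\,d\bar A'$. The labels are generated from these by a fixed Markov kernel.

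For $|z|\le1$, we have $z^2\le(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$. Consequently,

$$\mathrm{Hel}^2(Q_+,Q_-)\le2\,\mathrm{Hel}^2(A_+,A_-)\,\mathrm{Hel}^2(A'_+,A'_-)\le2\cdot ns^2\cdot4\pi^2s^2\le C\tau^2F_2.$$

**Step 5: Case 4.** Keep $\zeta=0$ and the uniform sign $\xi$. Take $\ell=\ell_2$ and $f_P=s\xi\sum_l\omega_l\varphi_l$. The function $v$ vanishes on the supports of the tents. One observation therefore has density $1+\xi z_\omega$, where

$$z_\omega(x,y)=s\Big(v(x)+y\sum_l\omega_l\varphi_l(x)\Big).$$

This function has mean zero and satisfies $|z_\omega|\le s$. For neighbors, $\|z_\omega-z_{\omega'}\|^2\le s^2/L$. The density of the sample is

$$Q_\omega=\frac12\sum_{\xi=\pm1}\prod_{i=1}^n\big(1+\xi z_\omega(x_i,y_i)\big)=\sum_{\substack{I\subset\{1,\dots,n\}\\|I|\text{ even}}}\ \prod_{i\in I}z_\omega(x_i,y_i).$$

Since $ns^2\le\tau^2$, the arithmetic-geometric mean inequality gives $Q_\omega\ge(1-s^2)^{n/2}\ge1/2$. Terms belonging to different sets $I$ are orthogonal. Telescoping the tensor products yields

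$$\mathrm{Hel}^2(Q_\omega,Q_{\omega'})\le\sum_{i=2}^n\binom ni\|z_\omega^{\otimes i}-z_{\omega'}^{\otimes i}\|^2\le\frac1L\sum_{i\ge2}\frac{i^2(ns^2)^i}{i!}\le\frac{C(ns^2)^2}L\le C\tau^2F_4.$$

**Step 6: Case 5.** We construct two environments whose samples agree in all moments of order at most two. Take $\ell=\ell_3$, the densities (23), and

$$f_P=s\,(d_\pm\xi+\epsilon)\,b.$$

The variable $\zeta$ is uniform on $\{0,1\}$, and $\xi$ is symmetric given $\zeta$. The variable $\epsilon\in\{-1,0,1\}$ is symmetric and independent of $(\xi,\zeta)$. The remaining parameters are as follows.

| | $\mathbb P(\xi\ne0\mid\zeta=0)$ | $\mathbb P(\xi\ne0\mid\zeta=1)$ | $d_\pm$ | $\mathbb P(\epsilon\ne0)$ |
|---|---|---|---|---|
| $E_+$ | $1/4$ | $3/4$ | $9$ | $15/26$ |
| $E_-$ | $3/4$ | $1/4$ | $11$ | $0$ |

Both $|f_P|$ and $\|f_P\|_{\mathcal H_\ell}$ are at most $11\tau\le1$. On the support of $b$, we have $v=0$ and $\chi=1$. One observation therefore has density

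$$1+\xi\cdot sv(x)+Z\cdot s\,y\,b(x)+\zeta\cdot\tfrac12\chi(x),\qquad Z=(1+\zeta/2)(d_\pm\xi+\epsilon),$$

where $|Z|\le17$. The functions $1$, $sv$, $syb$ and $\chi/2$ are orthogonal, with squared norms $1$, $s^2/2$, $s^2/12$ and $\theta^\alpha/8$.

Let $\Delta_{ijl}$ be the difference between the values of $\mathbb E[\xi^iZ^j\zeta^l]$ under $E_+$ and $E_-$. Expanding the $n$-fold product gives

$$\|Q_+-Q_-\|^2\le\sum_{i+j+l\le n}\frac{(ns^2)^{i+j}(n\theta^\alpha)^l}{i!\,j!\,l!}\,\Delta_{ijl}^2.\tag{24}$$

If $i+j=0$, then $\Delta_{ijl}=0$, because $\zeta$ has the same law in both environments. If $i+j$ is odd, both moments vanish by the symmetry $(\xi,\epsilon)\mapsto(-\xi,-\epsilon)$. For $i+j=2$ and $l=0$, the moments under $E_+$ and $E_-$ coincide:

$$\mathbb E\xi^2=\tfrac12,\qquad \mathbb E[\xi Z]=9\cdot\tfrac{11}{16}=11\cdot\tfrac9{16},\qquad \mathbb EZ^2=81\cdot\tfrac{31}{32}+\tfrac{13}8\cdot\tfrac{15}{26}=121\cdot\tfrac{21}{32}.$$

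Thus only terms with $i+j\ge2$ and $i+j+l\ge3$ contribute to (24). We have $|\Delta_{ijl}|\le2\cdot17^j$ and $ns^2\le n\theta^\alpha\le1$. It follows that

$$\|Q_+-Q_-\|^2\le C(ns^2)^2\,n\theta^\alpha\le C\tau^2F_5.$$

In both environments, the event $\xi=\zeta=\epsilon=0$ has probability at least $1/8$. Hence $Q_\pm\ge1/8$, and (21) follows.

The marginal with $(\xi,\zeta)=(1,0)$ has probability at least $1/16$ in both environments. The optimal predictors at this marginal are $9sb$ and $11sb$. Given an output $g$, guess the environment whose optimal predictor is closer in $L^2$ to the prediction of $g$ at this marginal. A wrong guess implies

$$\mathcal R(g)\ge\frac1{16}\cdot\frac12\cdot\frac{s^2}{12}.$$

By Step 1, a wrong guess has probability at least $1/4$ in one of the two environments. This completes Case 5.

**Step 7: At most two examples per domain.** For $n\le2$, use the environments of Step 6 with $\theta=1$ and $\tau=1/11$. The sum in (24) has no term with $i+j+l\ge3$, so $Q_+=Q_-$. For every $N$, the guess above is wrong with probability at least $1/2$ in one of these two fixed environments. In that event, $\mathcal R(g)\ge\tau^2/384$. ∎
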